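# Constructing Accurate Free Energy Approximations: Maxent-Normality and the Critical Dimension of the Cluster Variation Method

Claude

*Autonomous unpublished manuscript*

***Abstract*—Region-based free energies underlie Kikuchi's cluster variation method and generalized belief propagation (GBP). Yedidia, Freeman, and Weiss called such an approximation "maxent-normal" if its minimum is correct when there are no interactions, and proposed this as a necessary test.**

**We show that the test is decisive. Magnify any pattern of regions on a lattice. If the pattern is maxent-normal, its minimum free energy per node becomes exact for every model with bounded finite-range interactions, at every temperature. If it is not, this happens for no such model. For "nested" maxent-normal regions, the errors in the free energy and the marginals are exponentially small whenever the model has strong spatial mixing.**

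**We then find the dimensions in which the cluster variation method, applied to a tiling of space, can pass the test. In three dimensions we construct clusters that pass. They are exponentially accurate for the Ising ferromagnet at every temperature above the critical one. In four or more dimensions, every periodic face-to-face tiling by convex polytopes fails.**

**Finally, we show that the usual hierarchy of overlapping squares converges at every temperature for arbitrary inhomogeneous models in two dimensions.**

## I. Introduction

Many approximate inference methods replace the entropy of a large system by a signed sum of entropies of small regions, and then minimize the resulting free energy. Kikuchi's cluster variation method [2] is the classical example. Yedidia, Freeman, and Weiss [1] developed a general theory of these approximations, and identified their stationary points with fixed points of GBP algorithms.

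They left open how to choose regions that give accurate answers, and offered three heuristics. The approximation should be *maxent-normal*, its regions should contain the short cycles, and its counting numbers should sum to one.

It is hard to turn this advice into a guarantee. The approximate free energy is usually not convex, and it is minimized over beliefs that need not come from any distribution. Even if it is nearly exact at the true marginals, it can have a much deeper minimum elsewhere. Maxent-normality excludes such minima only for the model with no interactions.

Our first goal is to show that this one model is enough. On any factor graph, maxent-normality is equivalent to a seemingly much stronger entropy inequality, which bounds the error for all choices of the factors. Conversely, when regions are large, a failure of the test can be transplanted into any model.

Our second goal is to construct Kikuchi approximations that pass the test. For clusters arranged like the tiles of a tiling, this is possible exactly when the dimension is at most three (Theorem 11). The obstruction in four dimensions is a linear code that can be placed on the edges of any tiling.

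The closest earlier work is that of Schlijper [4], [5], [6], who followed Kikuchi and Brush [3] and proved that particular hierarchies converge for translation-invariant models; see the review [7]. Welling, Minka, and Teh [8] and Gelfand and Welling [9] refined the heuristics of [1] with further tests of exactness in special cases. Recent numerical studies still report that larger regions need not help [10], [11]. We know of no earlier proof that the minimum of a three-dimensional Kikuchi free energy converges at an exponential rate.

We also draw on the convex free energy bounds built from conditional entropies [4], [12], [13]. Scalet et al. [14] proved that such bounds converge exponentially under a decay assumption. Our Theorem 5 is a classical counterpart of their estimate. What is new is that these bounds control non-convex approximations about which only maxent-normality is known.

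The paper is organized as follows. Section II fixes notation. In section III we prove that maxent-normality decides convergence, and in section IV we obtain exponential rates. Section V gives the three-dimensional construction, and section VI the obstruction in higher dimensions. Section VII discusses what remains open. Overlapping squares are treated in the appendix.

## II. Region-Based Free Energies

Consider a factor graph with $N$ variable nodes, where node $i$ has $q_i$ states, and with positive factors $f_a$. We write $E_a=-\ln f_a$, $E=\sum_a E_a$, $p=e^{-E}/Z$, and $F_H=-\ln Z$. Every distribution $\mu$ satisfies
$$\langle E\rangle_\mu-H(\mu)=F_H+\langle \ln(\mu/p)\rangle_\mu\ge F_H. \tag{1}$$

**Definitions:** A *region-based approximation* is a family $\mathcal R$ of sets of variable nodes, with real counting numbers $c_R$. A region includes every factor whose arguments it contains. We always assume *validity*: the counting numbers of the regions containing any given variable or factor node sum to one. *Beliefs* $b$ are distributions $b_R$, one for each region, that agree on all overlaps. We put
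$$H_{\mathcal R}(b)=\sum_R c_RH(b_R),\qquad F_{\mathcal R}(b)=\langle E\rangle_b-H_{\mathcal R}(b),\qquad F^*_{\mathcal R}=\min_b F_{\mathcal R}(b).$$

A set of nodes is *local* if it lies in a region, and a function is local if it depends only on a local set. Any sum $g$ of local functions has a well-defined average $\langle g\rangle_b$. To see this, fix a reference state at each node. Then $g$ has a unique expansion $\sum_S g_S(\mathbf x_S)$ in which $g_S$ vanishes whenever a node of $S$ is in its reference state, and only local sets $S$ occur.

**Definition:** An approximation is *maxent-normal* if
$$H_{\mathcal R}(b)\le\sum_i\ln q_i$$
for all choices of the numbers $q_i\ge1$ and all beliefs $b$.

Uniform beliefs give equality. In [1] the $q_i$ are fixed. We shall see after Theorem 4 that the difference disappears under magnification.

In the *cluster variation method*, the regions are the non-empty intersections of given basic clusters. The counting numbers are determined by requiring $\sum_{R\supseteq S}c_R=1$ for every non-empty local set $S$. Any set function with $\phi(\emptyset)=0$ can be written as $\phi(T)=\sum_{\emptyset\ne S\subseteq T}\hat\phi(S)$, so this method satisfies
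$$\sum_R c_R\,\phi(R\cap T)=\phi(T)\quad\text{for every local }T. \tag{2}$$

**Definition:** In a *lattice model*, the nodes form a box in $\mathbb Z^d$ or a discrete torus, with the $\ell_\infty$ distance. We require that $2\le q_i\le q$, that the arguments of each factor have diameter at most $\rho$, and that $\sum_{a\ni i}(\max E_a-\min E_a)\le J$ at every node.

No symmetry is assumed, and $J$ may be arbitrarily large. The letters $C$ and $c$ denote positive constants. They may depend on $d,q,\rho,J$ and on the constants in our other hypotheses, but never on the size of the system or of the regions.

## III. Maxent-Normality Decides Accuracy

### A. Atoms

**Definitions:** An *atom* is a maximal set of variable nodes that belong to exactly the same regions. An atom $\beta$ is *below* another atom $\alpha$ if every region containing $\alpha$ contains $\beta$. We write $\partial\alpha$ for the union of the atoms below $\alpha$.

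For example, the regions $\{1,2,3,4\}$, $\{3,4,5,6\}$, and $\{3,4\}$ have three atoms, and $\{3,4\}$ is below the other two.

The atoms are partially ordered, and a region containing $\alpha$ contains $\partial\alpha$. For any numbers $t_\alpha$, validity gives
$$\sum_R c_R\sum_{\alpha\subseteq R}t_\alpha=\sum_\alpha t_\alpha. \tag{3}$$
Since $\alpha\cup\partial\alpha$ is local, we can define
$$H^+(b)=\sum_\alpha H_b(\mathbf x_\alpha\mid\mathbf x_{\partial\alpha}).$$

**Theorem 1:** *(Maxent-normality strengthens itself.)* An approximation is maxent-normal if and only if $H_{\mathcal R}(b)\le H^+(b)$ for all choices of the $q_i$ and all beliefs.

*Proof:* The condition is sufficient because $H^+(b)\le\sum_i\ln q_i$. For necessity we compress many independent copies of the beliefs, a familiar device in the study of information inequalities [17].

Fix $\delta>0$, and let $\mathbf x^n$ denote $n$ independent copies. For large $n$, source coding with side information [16] gives, for each atom, a function $y_\alpha$ of $(\mathbf x^n_\alpha,\mathbf x^n_{\partial\alpha})$ with two properties. It takes $M_\alpha$ values, where
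$$\ln M_\alpha\le n\,[H_b(\mathbf x_\alpha\mid\mathbf x_{\partial\alpha})+\delta].$$
Moreover, $\mathbf x^n_\alpha$ can be recovered from $(y_\alpha,\mathbf x^n_{\partial\alpha})$ with error probability at most $\delta$.

Let $b'_R$ be the distribution of $(y_\alpha)_{\alpha\subseteq R}$ under $n$ copies of $b_R$. If $\alpha$ lies in two regions, then $y_\alpha$ is a function of their overlap. Hence the $b'_R$ agree on overlaps. We regard $y_\alpha$ as the state of one node of $\alpha$, and give the other nodes a single state. Maxent-normality then yields
$$\sum_R c_RH(b'_R)\le\sum_\alpha\ln M_\alpha\le n\,[H^+(b)+N\delta].$$

Within a region we can decode the atoms from the bottom up, with error probability at most $N\delta$. Fano's inequality gives
$$0\le nH(b_R)-H(b'_R)\le\ln2+nN\delta\sum_i\ln q_i.$$
Divide by $n$, let $n\to\infty$, and then let $\delta\to0$. ■

### B. Error Bounds on Arbitrary Factor Graphs

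We call a distribution of the form $\mu=\prod_\alpha\mu(\mathbf x_\alpha\mid\mathbf x_{\partial\alpha})$ a *network*, and define
$$F^-=\min_b\,[\langle E\rangle_b-H^+(b)],\qquad F^+=\min_{\text{networks }\mu}[\langle E\rangle_\mu-H(\mu)].$$
The first is a convex problem, and the second is a structured mean-field problem. Neither involves the counting numbers.

Call a factor *cut* if its arguments lie in more than one atom. We rescale the cut factors so that $\min E_a=0$, which shifts all free energies equally. Let $W$ be the sum of $\max E_a$ over the cut factors. Deleting these factors leaves a model with energy $E'$, distribution $p'=\prod_\alpha p'_\alpha$, and free energy $F'\le F_H$.

**Theorem 2:** For a maxent-normal approximation, both $F^*_{\mathcal R}$ and $F_H$ lie in $[F^-,F^+]$. This interval has length at most $W$.

*Proof:* Theorem 1 gives $F^*_{\mathcal R}\ge F^-$. The chain rule gives $H(p)\le H^+(p)$, so $F_H\ge F^-$.

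The marginal of a network on a region is the product of the kernels of the atoms in that region. By (3), $H_{\mathcal R}(\mu)=H^+(\mu)=H(\mu)$. Thus $F^*_{\mathcal R}\le F^+$, while $F_H\le F^+$ follows from (1).

Finally, $E\ge E'$ and $H^+(b)\le\sum_\alpha H(b_\alpha)$ give $F^-\ge F'$. The network $p'$ gives $F^+\le F'+W$. ■

The next theorem shows that a failure of the test can be hidden inside any model whose atoms have enough randomness.

**Theorem 3:** Suppose that an approximation has $K$ atoms, and that some beliefs $\tilde b$, with $M_\alpha\le M$ states on atom $\alpha$, satisfy
$$H_{\mathcal R}(\tilde b)\ge\sum_\alpha\ln M_\alpha+\Gamma. \tag{4}$$
Let $n\ge1$, and consider any model in which no state of any atom has $p'_\alpha$-probability above $1/(2M^n)$. Then
$$F^*_{\mathcal R}\le F_H+W+K\ln2-n\Gamma.$$

*Proof:* Divide the states of $\alpha$ into $M_\alpha^n$ classes, each of probability at least $1/(2M_\alpha^n)$. This can be done greedily, since a class that has just reached this value has probability below $1/M_\alpha^n$. Let $y_\alpha$ be the class of $\mathbf x_\alpha$.

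Define $b_R$ by drawing $(y_\alpha)_{\alpha\subseteq R}$ from $n$ copies of $\tilde b_R$, and then drawing each $\mathbf x_\alpha$ independently from $p'_\alpha(\cdot\mid y_\alpha)$. These distributions agree on overlaps. By (3),
$$H_{\mathcal R}(b)=nH_{\mathcal R}(\tilde b)+\sum_\alpha H_b(\mathbf x_\alpha\mid y_\alpha).$$
On the other hand,
$$\langle E'\rangle_b-\sum_\alpha H_b(\mathbf x_\alpha\mid y_\alpha)=F'-\sum_\alpha\langle\ln p'_\alpha(y_\alpha)\rangle_b\le F'+\sum_\alpha\ln(2M_\alpha^n).$$
Now use (4), $E\le E'+W$, and $F'\le F_H$. ■

### C. Magnifying a Pattern of Regions

**Definition:** The *pattern* of an approximation records its counting numbers and which atoms lie in which regions. A *magnification by $L$* is a valid approximation for a lattice model that has this pattern and satisfies two conditions, for a fixed constant $\theta>0$. Each atom has between $\theta L^d$ and $L^d/\theta$ nodes. At most $N/(\theta L)$ nodes are at distance one from another atom.

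Enlarging a picture with polyhedral atoms produces both conditions. Note that maxent-normality depends only on the pattern.

**Theorem 4:** *(Convergence for all models or for none.)* If a pattern is maxent-normal, its magnifications satisfy
$$|F^*_{\mathcal R}-F_H|\le CN/L$$
for every lattice model. If it is not, they satisfy
$$F^*_{\mathcal R}\le F_H-cN\quad\text{for }L\ge L_0$$
for every lattice model. The constant $C$ does not depend on the pattern. The constants $c$ and $L_0$ depend on it only through $M$ and $\Gamma/K$ in (4).

*Proof:* We have $W\le CN/L$, so the first claim follows from Theorem 2.

If the pattern is not maxent-normal, then (4) holds with some $\Gamma>0$ and $M\ge2$. Every conditional probability of a single node under $p'$ is at most $e^{-\kappa}$, where $\kappa=\ln(1+e^{-J})$. Hence $p'_\alpha\le e^{-\kappa\theta L^d}$, and Theorem 3 applies with $n=\lfloor(\kappa\theta L^d-\ln2)/\ln M\rfloor$. Since $N$ is of order $KL^d$, the term $n\Gamma$ is of order $N$, while $W+K\ln2=O(N/L)$. ■

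In particular, take the model with no interactions. A pattern that fails our test then fails the test of [1], with the model's own $q_i$, after sufficient magnification.

## IV. Exponential Accuracy

An error of order $N/L$ can also be had by cutting the lattice into blocks. We now show that suitably overlapping regions do far better.

**Definition:** An approximation for a lattice model is *$r$-nested* if any two nodes at distance at most $r$ lie in the same atom, or in two atoms one of which is below the other.

**Definition:** A lattice model is *mixing*, with constants $A,\gamma>0$, if
$$|\ln p(x_i\mid\mathbf x_S)-\ln p(x_i\mid\mathbf x'_S)|\le Ae^{-\gamma s} \tag{5}$$
whenever $i\notin S$ and $\mathbf x_S,\mathbf x'_S$ agree within distance $s$ of $i$. We also require that (5) persist when single-node energies of magnitude at most $1/A$ are added.

This is strong spatial mixing, which holds for all lattice models with small $J$ [18]. It also holds for the nearest-neighbor Ising ferromagnet on a box, with arbitrary bounded local fields, at every temperature above the zero-field critical temperature. Indeed, Ding, Song, and Sun [15, Corollary 1.8] proved that in this range the effect of flipping one boundary spin decays exponentially in total variation, uniformly over finite domains and fields. Summing over the flipped spins gives (5), because the conditional probabilities are bounded below.

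By averaging, (5) also bounds the effect of deleting from $S$ any nodes farther than $s$ from $i$.

Given an ordering of the nodes, let $B_i(r)$ be the set of nodes that precede $i$ and lie within distance $r$ of it. For $r\ge2\rho$, put $s=\lfloor r/2\rfloor$ and
$$\mu(\mathbf x)=\prod_i p(x_i\mid\mathbf x_{B_i(s)}),\qquad g=\ln(\mu/p). \tag{6}$$
We need to average $g$ against beliefs that may not be realizable. A bound on $g$ itself would not suffice for this, so we split it into small local pieces.

**Theorem 5:** If (5) holds, then $g=\sum_j g_j$, where $g_j$ depends only on $\{j\}\cup B_j(r)$ and $|g_j|\le\epsilon=Ce^{-cr}$. If these sets are local, then all beliefs satisfy
$$\langle E\rangle_b-\sum_iH_b(x_i\mid\mathbf x_{B_i(r)})\ge F_H-N\epsilon. \tag{7}$$

*Proof:* Number the nodes in order. Let $\mathbf x^{(j)}$ agree with $\mathbf x$ on the first $j$ nodes and take the reference states elsewhere. Put
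$$g_j(\mathbf x)=g(\mathbf x^{(j)})-g(\mathbf x^{(j-1)})+g(\mathbf x^{(0)})/N.$$
In the formula $g=\ln\mu+E-F_H$, the terms involving $j$ involve only nodes within distance $r$ of $j$. This gives the stated dependence.

For the bound we use instead
$$g=\sum_i\big[\ln p(x_i\mid\mathbf x_{B_i(s)})-\ln p(x_i\mid x_1,\dots,x_{i-1})\big].$$
Each bracket has magnitude at most $Ae^{-\gamma s}$. This controls $g(\mathbf x^{(0)})/N$, and the brackets with $i$ within distance $s$ of $j$. If $i$ is at distance $\ell>s$ from $j$, changing $x_j$ leaves the first logarithm fixed and changes the second by at most $Ae^{-\gamma(\ell-1)}$. Summing over $i$ gives $|g_j|\le Ce^{-cr}$.

Finally, dropping conditions and using the non-negativity of relative entropy, we have $H_b(x_i\mid\mathbf x_{B_i(r)})\le-\langle\ln p(x_i\mid\mathbf x_{B_i(s)})\rangle_b$. So the left side of (7) is at least $\langle E+\ln\mu\rangle_b=F_H+\sum_j\langle g_j\rangle_b$. ■

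**Theorem 6:** For a mixing model, every maxent-normal $r$-nested approximation with $r\ge2\rho$ satisfies
$$|F^*_{\mathcal R}-F_H|\le CNe^{-cr}. \tag{8}$$
Moreover, any beliefs with $F_{\mathcal R}(b)\le F^*_{\mathcal R}+N\delta$ satisfy
$$\frac1N\sum_i\|b_i-p_i\|_1\le C\big(e^{-cr}+\sqrt\delta\big). \tag{9}$$

*Proof:* Order the nodes atom by atom, with lower atoms first. If $i\in\alpha$, nesting gives $B_i(r)\subseteq\alpha\cup\partial\alpha$. Thus $\{i\}\cup B_i(r)$ is local, and the chain rule gives $H^+(b)\le\sum_iH_b(x_i\mid\mathbf x_{B_i(r)})$. By (7), $F^-\ge F_H-N\epsilon$. The distribution $\mu$ in (6) is a network, so (1) gives $F^+\le F_H+N\epsilon$. Theorem 2 now proves (8).

The marginals follow by a standard perturbation argument. Let $h=\sum_i\operatorname{sign}(p_i(x_i)-b_i(x_i))$, so that $\langle h\rangle_p-\langle h\rangle_b=\sum_i\|b_i-p_i\|_1$. For $0<t\le1/A$, let $F_H(t)$ be the exact free energy of $E+th$. Its second derivative is minus the variance of $h$. This variance is at most $CN$, by (5) with $S$ a single node. Hence
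$$F_H(t)\ge F_H+t\langle h\rangle_p-CNt^2.$$
Applying the first part to both models gives
$$F_H(t)-N\epsilon\le F_{\mathcal R}(b)+t\langle h\rangle_b\le F_H+N(\epsilon+\delta)+t\langle h\rangle_b.$$
So the left side of (9) is at most $(2\epsilon+\delta)/t+Ct$. Take $t=\sqrt{\epsilon+\delta}$. If this exceeds $1/A$, then (9) is trivial. ■

## V. A Construction in Three Dimensions

### A. Tilings

**Definitions:** A *tiling* divides a box or a flat torus into finitely many convex polytopes, called *tiles*, any two of which are disjoint or meet in a common face. The faces of all dimensions, including the tiles, are its *cells*. The *pattern of the tiling* has a group of variable nodes for each cell. Each tile gives a basic cluster, made of the groups of all its faces, and we apply the cluster variation method.

We identify a cell with the nodes on all its faces. On a torus, every cell $\sigma$ is a region, and $c_\sigma=(-1)^{d-\dim\sigma}$. This follows from Euler's relation for the cells around $\sigma$:
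$$\sum_{\tau\supseteq\sigma}(-1)^{d-\dim\tau}=1. \tag{10}$$

For the tiling of $[0,m]^d$ by unit cubes, the counting numbers are products of one-dimensional ones. These are $+1$ for the $m$ intervals, $-1$ for the $m-1$ interior points, and $0$ for the endpoints. Thus $\sum_\sigma c_\sigma=1$, and the regions are the cells not contained in the boundary.

**Theorem 7:** For $d\le3$, the cubic tiling of a box or a torus is maxent-normal.

*Proof:* For a local set $S$, let $D(S)=\sum_{i\in S}\ln q_i-H(b_S)$. We must show that $\sum_\sigma c_\sigma D(\sigma)\ge0$. The basic entropy inequalities say that $D$ is non-negative and increasing, and that within a tile
$$D(S\cup T)\ge D(S)+D(T)-D(S\cap T). \tag{11}$$

Let $\tau$ run over the cells of the cubic tiling in dimension $d-1$, and put
$$G_t(\tau)=D(\tau\times[t,t+1])-D(\tau\times\{t\})\ge0.$$
The product form of the counting numbers gives
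$$\sum_\sigma c_\sigma D(\sigma)=\sum_\tau c_\tau D(\tau\times\{0\})+\sum_{t=0}^{m-1}\sum_\tau c_\tau G_t(\tau).$$
The first sum on the right is absent on a torus. On a box it is non-negative by induction, starting from $d=0$.

Let $\tau$ be a tile with opposite facets $\tau'$ and $\tau''$. The walls $\tau'\times[t,t+1]$ and $\tau''\times[t,t+1]$ are disjoint. Attaching them in turn to the floor $\tau\times\{t\}$, and using (11) twice, gives
$$G_t(\tau)\ge G_t(\tau')+G_t(\tau'').$$
Since $d\le3$, the tile $\tau$ has at most two pairs of opposite facets. So $G_t(\tau)$ is at least half the sum of $G_t$ over its facets. In dimension $d-1\le2$, the only cells with negative counting number are the facets shared by two tiles. Therefore $\sum_\tau c_\tau G_t(\tau)\ge0$. ■

### B. Thickening the Cells

To obtain nested regions, we thicken vertices more than edges, and edges more than faces. Decompositions of this kind are standard, and have been used to prepare Gibbs states [19].

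Fix an integer $w\ge2\rho$, put $L=(2d+3)w$, and take the nodes $\{0,\dots,mL\}^d$. For a node $u$, let $t_1\le\dots\le t_d$ be the distances of its coordinates from $L\mathbb Z$. Let $j$ be the largest index with $t_j\le jw$, or $j=0$ if there is none. We call the $j$ closest coordinates *pinned*. Pinned coordinates have distance at most $jw$, and the others have distance greater than $(j+1)w$.

**Definition:** Round the pinned coordinates of $u$ to multiples of $L$, and divide the resulting point by $L$. The *thickened cubic approximation* assigns $u$ to the smallest cell containing that point.

In three dimensions, a basic cluster looks like a cube with ribs along its edges and knobs at its corners. It fits in a box of side $2L$.

**Theorem 8:** The thickened cubic approximation is $w$-nested. It is a magnification by $L$ of the cubic pattern, with $\theta$ depending only on $d$. Every set of diameter at most $w$ lies in a region.

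*Proof:* Let $u,u'$ be at distance at most $w$, with indices $j\le j'$. A coordinate pinned at $u$ is, at $u'$, within $(j'+1)w<L/2$ of the same multiple of $L$. So it is pinned to that multiple. A coordinate not pinned at $u$ stays between the same two multiples. Hence the cell of $u'$ is a face of the cell of $u$, which proves nesting.

It follows that the atoms meeting a set of diameter at most $w$ are totally ordered. The regions containing the set are those containing its highest atom. In particular, every factor is counted once.

Each cell receives at least $w^d$ nodes: take the coordinates to be pinned within distance $w$, and the others at distance greater than $dw$. Finally, the assignment changes only across $O(m)$ coordinate hyperplanes. ■

### C. A GBP Fixed Point

We next connect the construction with GBP. This step does not need maxent-normality.

**Theorem 9:** For a mixing model in any dimension and $L\ge L_0$, the thickened cubic approximation has an interior stationary point $b$ such that
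$$|b_R(\mathbf x_R)/p_R(\mathbf x_R)-1|\le Ce^{-cL}$$
for every region and state, and $|F_{\mathcal R}(b)-F_H|\le CNe^{-cL}$.

By [1, Theorem 16], an interior stationary point is a fixed point of parent-to-child GBP when no region has counting number zero, as is the case here.

*Proof:* Take the network $\mu$ from the proof of Theorem 6, with $r=w$. Group the terms in Theorem 5 as $g=\sum_Rg_R(\mathbf x_R)$, with $|g_R|\le\eta=Ce^{-cL}$.

Given functions $u_T(\mathbf x_T)$ of $\mu$-mean zero, one for each region $T$, put
$$v_R=\sum_T\mathbb E_\mu[u_T\mid\mathbf x_R],\qquad b_R=\mu_R(1+v_R).$$
The $b_R$ are normalized and agree on overlaps, being marginals of the signed measure $\mu(1+\sum_Tu_T)$.

A network satisfies $\mu_{R\cup T}\,\mu_{R\cap T}=\mu_R\,\mu_T$, so $\mathbb E_\mu[u_T\mid\mathbf x_R]=\mathbb E_\mu[u_T\mid\mathbf x_{R\cap T}]$. Thus only the regions meeting $R$ contribute to $v_R$, and there are at most $k=5^d$ of them. Also, (2) gives $\sum_Rc_Rv_R=\sum_Tu_T$.

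Consider the simultaneous updates
$$u_R:=-g_R+c_R\,[v_R-\ln(1+v_R)]+\text{const},$$
where the constant makes the $\mu$-mean zero. For large $L$ we have $16k^2\eta<1$. The updates then map the set $\max_R\|u_R\|_\infty\le4\eta$ into itself, with Lipschitz constant at most $16k^2\eta$. So they have a fixed point, at which $|v_R|\le4k\eta<1/2$.

Summing the fixed point equations gives $\sum_Rc_R\ln(1+v_R)=-g+\text{const}$. By (3), $\sum_Rc_R\ln\mu_R=\ln\mu$. Therefore $E+\sum_Rc_R\ln b_R$ is constant, and the first variation of $F_{\mathcal R}$ vanishes.

The chain rule within $R$ and (5) give $|\ln(\mu_R/p_R)|\le|R|Ae^{-\gamma\lfloor w/2\rfloor}$, which proves the first bound. The second follows from
$$F_{\mathcal R}(b)=F_H+\sum_R\langle g_R+c_R\ln(1+v_R)\rangle_b.\qquad■$$

## VI. Four or More Dimensions

### A. An Example

Take the cubic tiling of a four-dimensional torus of even side. Label its vertices, according to their coordinates modulo two, by the elements of the field with 16 elements. At each vertex, store the value at its label of one uniformly random polynomial of degree at most three.

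In units of $\ln16$, a vertex has entropy 1, an edge has entropy 2, and every larger cell has entropy 4. The Kikuchi entropy per vertex is
$$1-4\cdot2+6\cdot4-4\cdot4+4=5,$$
while uniform beliefs give 1. In three dimensions, polynomials of degree at most one give $-1+3\cdot2-3\cdot2+2=1$, so Theorem 7 holds with nothing to spare.

One might hope to escape this example with other tiles. We now show that this is impossible.

### B. The General Obstruction

Fix a periodic face-to-face tiling of $\mathbb R^d$ by convex polytopes. After enlarging the period and changing coordinates linearly, we may assume that it is invariant under $\mathbb Z^d$ and that its tiles have diameter less than $1/4$. We wrap it on the torus $\mathbb R^d/m\mathbb Z^d$.

**Theorem 10:** *(No tiling is maxent-normal for $d\ge4$.)* If $d\ge4$, there are constants $M$ and $\Gamma_0>0$, depending only on the tiling, such that for every $m$ some beliefs satisfy (4) with $\Gamma=\Gamma_0m^d$.

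*Proof:* We begin with $d=4$, so that $c_\sigma=(-1)^{\dim\sigma}$. The idea is to show random symbols to various sets of edges. Each edge will store only half as many symbols as it sees, yet each polygon (two-dimensional cell) will be able to recover everything its edges see.

*Step 1: Euler sums.* For a set $S$ of edges, let $\chi(S)$ be the sum of $c_\sigma$ over the cells containing an edge of $S$. Let $V$ be the number of vertices. By (10), a single edge has $\chi=1$, and the set of all edges at a vertex has $\chi=0$. The set of all edges has $\chi=-V$, since the torus has Euler characteristic zero.

For a non-zero linear functional $\xi$, let $P(v,\xi)$ be the set of edges at the vertex $v$ along which $\xi$ strictly increases away from $v$. We claim that
$$\chi(P(v,\xi))=1. \tag{12}$$
Intersect a small cube centered at $v$ with the half-space $\{z:\xi(z-v)\ge\delta\}$. For small $\delta>0$, the resulting polytope $Q$ meets exactly the cells that contain an edge of $P(v,\xi)$. By (10), $\sum_\sigma c_\sigma\mathbf 1_{\sigma\cap Q}=\mathbf 1_Q$. The Euler characteristic is a linear functional that takes the value one on the indicator function of every non-empty convex polytope [20]. Applying it to this identity proves (12).

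*Step 2: Trading five sets for six.* Let $f$ be a polygon with $|f|$ edges, and let $S$ be a set of edges at one vertex. Put $\Delta_f(S)=1$ if exactly one edge of $f$ is in $S$, and $\Delta_f(S)=0$ otherwise. Call $\xi$ *generic* if it is non-constant on every edge. A convex polygon then has one highest and one lowest vertex, so
$$\sum_v\Delta_f(P(v,\xi))=|f|-2. \tag{13}$$

Fix a vertex $v_0$. Each edge at $v_0$ defines a hyperplane of functionals that are constant on it. These hyperplanes cut the space of functionals into chambers, on each of which $P(v_0,\xi)$ is constant. The edges at $v_0$ span $\mathbb R^4$, so every chamber has at least four walls.

Choose a chamber whose set $P$ has as few edges as possible. Let $P_1,P_2,P_3$ be the sets of the chambers across three of its walls. Crossing a wall changes the status of either one edge, or two opposite edges. In the second case one enters and one leaves. In the first case the edge must enter, by the choice of $P$. Hence
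$$P_j\setminus P=\{e_j\}$$
for three distinct edges $e_j$. Also $P\cap P_j=P(v_0,\xi)$ for $\xi$ in the relative interior of the wall, so $\chi(P\cap P_j)=1$.

The quantity $\Delta_f(P\cap P_j)+\Delta_f(\{e_j\})-\Delta_f(P_j)$ equals 2 if one edge of $f$ at $v_0$ is $e_j$ and the other lies in $P\cap P_j$. Otherwise it is zero. The first case occurs for at most one $j$, and it forces $\Delta_f(P)=1$. Therefore
$$\sum_{j=1}^3\big[\Delta_f(P\cap P_j)+\Delta_f(\{e_j\})\big]\le2\Delta_f(P)+\sum_{j=1}^3\Delta_f(P_j). \tag{14}$$

*Step 3: A list of edge sets.* Choose generic $\xi_0,\xi_1,\xi_2,\xi_3$ in the chambers of $P,P_1,P_2,P_3$, and put $k=6\max_f|f|$. Form a list $\mathcal L$ containing:

1. five copies of the set of all edges;
2. at each of the $m^4$ integer translates of $v_0$, the translates of the six sets on the left of (14);
3. at every other vertex $v$, the five sets $P(v,\xi)$ for $\xi=\xi_0,\xi_0,\xi_1,\xi_2,\xi_3$;
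4. at every vertex, $k$ copies of the set of all its edges.

By Step 1,
$$\sum_{S\in\mathcal L}\chi(S)=-5V+6m^4+5(V-m^4)=m^4. \tag{15}$$

Attach two *sources* to each entry of the list, and say that they are *seen* by the edges in that entry. Let $n_e$ be the number of entries containing $e$. Let $n(\sigma)$ be the number of sources seen by at least one edge of $\sigma$, so that $n(e)=2n_e$.

We claim that every polygon satisfies
$$n(f)\le\sum_{e\subseteq f}n_e. \tag{16}$$
Each entry of the first kind contributes $2-|f|$ to the left side minus the right side. Each other entry $S$ contributes $\Delta_f(S)$. By (13) and (14), these last contributions total at most $5(|f|-2)$, which proves (16).

*Step 4: The code.* Give each edge $e$ a total of $n_e$ slots. For each polygon $f$, we can match the sources it sees to distinct slots on edges of $f$ that see them.

To check Hall's condition, take a non-empty set of these sources, and let $T$ be the set of edges of $f$ that see at least one. If $T$ contains every edge of $f$, use (16). Otherwise at most $|T|-1$ vertices of $f$ have both their edges of $f$ in $T$. Our set then contains at most $2k(|T|-1)$ sources of the fourth kind, none of the first kind, and at most $12|f|\le2k$ others. The edges in $T$ have at least $2k|T|$ slots, so the condition holds.

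Let the sources be independent uniform elements of a finite field $\mathbb F$. In each slot, store a linear combination of the sources seen by its edge. We take the coefficients to be $\mathbb Z^4$-periodic, with sources of the first kind fixed by translations.

No polygon contains two integer translates of one edge. So the coefficients on a polygon are distinct indeterminates, and the matching shows that some minor of size $n(f)$ is a non-zero polynomial. There are finitely many such polynomials, and they do not depend on $m$. Over a sufficiently large field we can make them all non-zero. The symbols stored on the edges of any polygon then determine all the sources it sees.

*Step 5: The entropy.* Let the atom of edge $e$ hold its stored symbols, so that $M_e=|\mathbb F|^{n_e}$. Give all other atoms one state, and measure entropy in units of $\ln|\mathbb F|$.

A vertex has entropy $0=n(v)$. A cell $\sigma$ of dimension at least two has entropy $n(\sigma)$, because each of its edges lies in one of its polygons. An edge has entropy at most $n_e=n(e)-n_e$, and its counting number is $-1$. By (15),
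$$H_{\mathcal R}\ge\sum_\sigma c_\sigma n(\sigma)+\sum_en_e=2m^4+\sum_en_e.$$
This is (4), with $\Gamma=2m^4\ln|\mathbb F|$.

*Step 6: Higher dimensions.* For $d>4$, project the cells onto the last $d-4$ coordinates. Choose $t\in\mathbb R^{d-4}$ outside the boundaries of all these projections, and let $\Pi=\mathbb R^4\times\{t\}$.

If $\Pi$ meets a cell $\sigma$, it meets its relative interior, in a set of dimension $\dim\sigma-(d-4)$. These sections form a periodic tiling of $\Pi$, with the same inclusions and counting numbers as the cells they come from. Build the code on this tiling, and give the variable of $\sigma\cap\Pi$ to the atom of $\sigma$.

The torus contains $m^{d-4}$ integer translates of $\Pi$, and no cell meets two of them. Use an independent code on each, and give the remaining atoms one state. The excess entropies add up to at least $2m^d\ln|\mathbb F|$. ■

These beliefs are the marginals of a global distribution, so imposing realizability would not remove them.

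The number of atoms is proportional to $m^d$, so $\Gamma/K$ does not depend on $m$. Combining Theorems 4, 6, 7, 8, and 10 gives our main conclusion.

**Theorem 11:** *(The critical dimension is three.)*

(a) For $d\le3$, the thickened cubic approximation is maxent-normal, contains every cycle of diameter at most $w$ in a region, and has counting numbers that sum to one. For every lattice model, $|F^*_{\mathcal R}-F_H|\le CN/L$. For every mixing model, the error is at most $CNe^{-cL}$, and the single-node beliefs at any global minimum have average error at most $Ce^{-cL}$.

(b) For $d\ge4$, take any periodic tiling as above. Every magnification of its pattern by $L\ge L_0$ satisfies $F^*_{\mathcal R}\le F_H-cN$, for every lattice model.

All constants are independent of $m$.

For mixing models, the accurate GBP fixed point of Theorem 9 exists in every dimension. For $d\le3$, its free energy per node is exponentially close to the global minimum. For the cubic torus with $d\ge4$, where the same proof applies, it stays a fixed amount above it.

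## VII. Discussion

The obstruction in Theorem 11 comes from Kikuchi's counting numbers. The function $H^+$ is itself a valid maxent-normal entropy, with counting number $+1$ on each $\alpha\cup\partial\alpha$ and $-1$ on each $\partial\alpha$. With the atoms of section V it is exponentially accurate for mixing models in every dimension.

One can lessen the damage for $d\ge4$ by making the overlaps thin compared with the tiles, but this cannot restore exponential accuracy. Once every atom has more than a fixed number of nodes, Theorems 3 and 10 give an error of at least a constant per tile, even with no interactions.

Three questions remain open. We have ruled out tilings for $d\ge4$, but not every conceivable family of basic clusters. In an ordered phase we have proved only the rate $1/L$; we expect the condition $\sum_Rc_R=1$, which our error bounds never use, to matter there. Finally, our results concern minima and fixed points, and we have not shown that the usual GBP message updates converge to them.

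## Appendix A: Overlapping Squares

The usual two-dimensional hierarchy takes all $L$ by $L$ squares in an $n$ by $n$ lattice as basic clusters. The case $L=2$ is maxent-normal by [1, Theorem 15]. Away from the boundary the atoms are single nodes, so this hierarchy is not a magnification. Nevertheless, an inequality like Theorem 1 holds. The proof extends beliefs along strips as Markov chains, in the spirit of Schlijper's treatment of homogeneous models [6].

**Theorem 12:** Order the nodes row by row, and put $r=\lfloor(L-1)/2\rfloor$. All beliefs on the overlapping squares satisfy
$$H_{\mathcal R}(b)\le\sum_iH_b(x_i\mid\mathbf x_{B_i(r)}). \tag{A-1}$$
For $r\ge2\rho$, every lattice model satisfies $|F^*_{\mathcal R}-F_H|\le CN/L$, and every mixing model satisfies (8) and (9).

*Proof:* The counting numbers are products of one-dimensional ones. These are $+1$ on intervals of length $L$, $-1$ on intersections of consecutive intervals, and zero otherwise.

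Let $Y$ be a strip of at most $L$ consecutive rows. The beliefs on its windows of $L$ columns extend to a Markov chain $\nu_Y$ of order $L-1$ in the columns. Its entropy $S(Y)$ is the sum of the window entropies, minus the entropies of the overlaps of consecutive windows. By the chain rule, no distribution with these window marginals has larger entropy.

Let $Y_t$ consist of rows $\max(1,t-L+1)$ through $t$, and let $Y'_t$ be $Y_t$ without row $t$. Then
$$H_{\mathcal R}(b)=\sum_{t=1}^n\,[S(Y_t)-S(Y'_t)], \tag{A-2}$$
where the first $L$ terms telescope. The marginal of $\nu_{Y_t}$ on $Y'_t$ has entropy at most $S(Y'_t)$. So term $t$ is at most the conditional entropy of row $t$ given $Y'_t$, under $\nu_{Y_t}$. Expand this by the chain rule, and keep only the conditions in $B_i(r)$. Each set $\{i\}\cup B_i(r)$ fits in a window, which proves (A-1).

Now divide the lattice into blocks of side $r+1$, with smaller blocks at the boundary. By (A-1), $H_{\mathcal R}(b)$ is at most the sum of the block entropies. By (2), equality holds for product distributions over the blocks. As in Theorem 2, with blocks in place of atoms, both $F^*_{\mathcal R}$ and $F_H$ lie in $[F',F'+W]$. Here $W\le CN/L$.

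For a mixing model, (A-1) and (7) give the lower bound on $F^*_{\mathcal R}$ in (8). For the upper bound, take $b$ to be the marginals of $p$. Applying the chain rule column by column, together with (5), gives
$$0\le S(Y)-H(p_Y)\le|Y|Ae^{-\gamma(L-1)}.$$
Since $\sum_t[H(p_{Y_t})-H(p_{Y'_t})]\ge H(p)$, equation (A-2) yields $H_{\mathcal R}(p)\ge H(p)-NLAe^{-\gamma(L-1)}$. This proves (8), and (9) follows as in Theorem 6. ■
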